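\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\bbr{{\mathbb R}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\Chi{{\bf 1}}
\def\d{\mathrm{d}}
\newcommand\cL{{\cal L}}
\newcommand\cM{{\cal M}}
\newcommand\cN{{\cal N}}
\newcommand\cQ{{\cal Q}}
\newcommand\cR{{\cal R}}
\newcommand\ve{\varepsilon}
\newcommand\ov{\overline}
\newcommand\wh{\widehat}
\newcommand\wt{\widetilde}

\title{Exact robust efficiency of confidence limits\\
in a regression model with finite variance noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate a linear functional of a signal from a convex class when the
noise has independent increments and only a bound on its variance is given.
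For all error probabilities below an absolute constant, and for every
observation time, the minimax confidence radius is shown to be exactly that of
the white noise model. It follows that the minimax error for the mean of an
i.i.d.\ sample with bounded variance, at a fixed high confidence level, is
given asymptotically by the normal quantile. The identity fails at low
confidence levels. For martingale noise it fails at every level.
\end{abstract}

\section{Introduction}\label{sec:In}

This paper deals with confidence limits for a linear functional $L(S)$ of a
1-periodic function $S\in\cL_2[0,1]$ observed in the continuous time model
\begin{equation}\label{In.1}
\d y_t=S(t)\,\d t+\d\xi_t\,,\quad 0\le t\le n\,,
\end{equation}
where $n\ge1$ is an integer. The function $S$ belongs to a convex set
$\Theta$. We write $(f,S)$ and $\|f\|$ for the scalar product and the norm in
$\cL_2[0,1]$. Following Konev and Pergamenshchikov \cite{KoPe}, we require of
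the integrals $I_n(f)=\int_0^nf\,\d\xi$, $f\in\cL_2[0,n]$, that
\begin{equation}\label{In.2}
\E_QI_n(f)=0\quad\mbox{and}\quad
\E_QI_n^2(f)\le\sigma^*\int_0^nf^2(t)\,\d t\,,
\end{equation}
where $Q$ is the law of the noise and $\sigma^*$ is given. Let $\cQ^*_n$ be
the family of the laws of \emph{all} c\`adl\`ag processes with independent
increments and $\xi_0=0$ which satisfy \eqref{In.2}. No moment of order higher
than two is assumed. The family contains the law $Q_0$ of $\sqrt{\sigma^*}w$,
where $w$ is a standard Brownian motion.

Let $0<\alpha<1/2$. Estimates are allowed to be randomized. We define the
robust risk of an estimate $\wt L$ over a family $\cQ$ as its confidence radius
\begin{equation}\label{In.3}
\cR_\alpha(\wt L,\cQ)=\inf\Big\{\varrho\ge0:\
\sup_{S\in\Theta}\,\sup_{Q\in\cQ}\,\max_\pm\,
\P_{Q,S}\big(\pm(\wt L-L(S))>\varrho\big)\le\alpha\Big\}\,,
\end{equation}
and we put $\cR_\alpha(\cQ)=\inf_{\wt L}\cR_\alpha(\wt L,\cQ)$. This is the
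criterion used by Huber \cite{Hu} for contaminated location models. We denote
by $\varphi$ and $\ov\Phi$ the standard normal density and upper tail, and we
define $z_\alpha$ by $\ov\Phi(z_\alpha)=\alpha$.

Our aim is to prove that there is an absolute constant $\alpha_0>0$ for which
\begin{equation}\label{In.4}
\cR_\alpha(\cQ^*_n)=\cR_\alpha(\{Q_0\})
\quad\mbox{for all}\quad\alpha\le\alpha_0\,,\ n\ge1\,,\ \Theta
\mbox{ and }L\,.
\end{equation}

Robust nonparametric risks were introduced in \cite{GaPe} for estimation at a
point. In \cite{KoPe} the robust quadratic risk over a Sobolev ball was shown
to have the Pinsker constant of the white noise model. In both papers the
Gaussian constant is attained by a linear estimate: in \cite{GaPe} through a
uniform central limit theorem, and in \cite{KoPe} because its quadratic risk
involves two moments only. Neither argument applies to \eqref{In.3}. There is
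no central limit theorem uniform over $\cQ^*_n$, and a linear estimate
deviates by $z$ standard deviations with probability of order $z^{-2}$. Nor can
the jumps simply be subtracted from the observations, since their compensator
is an unknown drift which is confounded with $S$.

The closest earlier results concern the mean of $n$ i.i.d.\ observations with
variance at most $\sigma^2$. Catoni \cite{Ca} bounded the minimax radius from
below by $\sigma z_\alpha/\sqrt n$ and, asymptotically, from above by
$\sigma\sqrt{2\ln(1/\alpha)/n}$. Lee and Valiant \cite{LeVa} reached the same
leading term without knowing $\sigma$; see also \cite{DLLO,LuMe}. The two
bounds are equivalent as $\alpha\to0$, but they differ at every fixed level.
In terms of probabilities, the upper bound gives $e^{-z^2/2}$ in place of
$\ov\Phi(z)$, which loses an unbounded factor of order $z$. The general
construction of \cite{JuNe} for linear functionals is likewise optimal only
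up to a factor. Ramdas and Martinez-Taboada \cite{RaMa} have recently obtained
data-dependent confidence sets of asymptotically Gaussian size, whereas the
radius in \eqref{In.3} is deterministic and must serve all laws at once.
Minimax rates over general classes under finite variance noise are given in
\cite{LiNe,PPN}. To our knowledge, the exact constant under a variance bound
alone was not known at any fixed level, even for the mean.

We also show that \eqref{In.4} is not a consequence of \eqref{In.2} alone. It
is false for $\alpha>\ov\Phi(1)$, and it is false for every $\alpha$ if
independence of the increments is weakened to the martingale property.

Section~\ref{sec:De} describes the estimate and states the deviation
inequality on which the paper rests. The main results are collected in
Section~\ref{sec:Mr} and illustrated in Section~\ref{sec:Ex}. The upper bounds
are proved in Section~\ref{sec:Up} and the lower bounds in
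Section~\ref{sec:Lo}. Two auxiliary facts are left to the Appendix.

\section{Deviation inequality for the robust risk}\label{sec:De}

Fix $z\ge1$ and set $V=z^2$. We use the odd function
\begin{equation}\label{De.1}
\psi(x)=\ov x-\frac16\Big(1-\frac1V\Big)\ov x^{\,3}\,,\qquad
\ov x=\max(-1,\min(x,1))\,.
\end{equation}
Note that $|\psi(x)|\le|\ov x|$ and $|x-\psi(x)|\le x^2$.

With a number $v\ge0$ and a square summable collection of points $(x_i)$ we
associate a random variable $U$ in three steps.
\begin{enumerate}
\item Mark the points independently, each with probability $1/2$, and put
$W=v+\sum_{\rm marked}\psi^2(x_i)$.
\item Select at most one marked point, $x_i$ being selected with probability
$\psi^2(x_i)/W$. Put $\eta=\psi(x_i)$ for the selected point, and $\eta=0$ if
none is selected.
\item Put $U=\eta\,(U_1+U_2)$, where $U_1,U_2$ are uniform on $[-1/2,1/2]$ and
independent of each other and of everything else.
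\end{enumerate}
Thus $|U|\le1$.

Now let $f\ne0$ be a 1-periodic Borel function from $\cL_2[0,1]$. Put
$$
\ve_n=\sqrt{\sigma^*/n}\,,\qquad\lambda=\frac{z}{\ve_n\|f\|}\,,
$$
and take
$$
x_i=\frac\lambda n\,f(t_i)\,(y_{t_i}-y_{t_i-})\,,\qquad
v=\frac{\lambda^2}{n^2}\int_0^nf^2(t)\,\d[y]^c_t\,,
$$
where $t_i$ are the jump times of $y$ and $[y]^c$ is the continuous part of
its quadratic variation. We estimate $(f,S)$ by
\begin{equation}\label{De.2}
\wh\theta_z(f)=\frac1n\int_0^nf(t)\,\d y_t
-\frac1\lambda\sum_i\big(x_i-\psi(x_i)\big)+\frac U\lambda\,.
\end{equation}
This definition does not involve $Q$. The integral is an almost sure limit
along fixed step functions $f_j$ with $\|f_j-f\|\le2^{-j}$, and the quadratic
variation can be computed path by path \cite{Ka}.

By \eqref{In.2}, under $Q\in\cQ^*_n$ the noise is stochastically continuous.
Its L\'evy--It\^o decomposition \cite[Section 19]{Sa} shows that $v$ is
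nonrandom, that the nonzero $x_i$ form a Poisson point process $N$ with some
intensity measure $\nu$, and that
$(\lambda/n)I_n(f)=G+\int x\,\d(N-\nu)$, where $G\sim\cN(0,v)$ is independent
of $N$. Condition \eqref{In.2} gives
\begin{equation}\label{De.3}
v+\int x^2\,\d\nu\le V\,.
\end{equation}
Therefore $\lambda\big(\wh\theta_z(f)-(f,S)\big)=T+U$ with
\begin{equation}\label{De.4}
T=G+\int\psi\,\d(N-\nu)+\int(\psi(x)-x)\,\d\nu\,.
\end{equation}
We measure the distance from the Gaussian case by
\begin{equation}\label{De.5}
\Delta=\Big(V-v-\int x^2\,\d\nu\Big)+\int q\,\d\nu\,,\qquad
q(x)=\min(x^2,x^4)\,.
\end{equation}
Clearly $0\le\Delta\le V$, and $\Delta=0$ only if $\nu=0$ and $v=V$.

\begin{theorem}\label{Th.De}
There are absolute constants $z_0\ge1$ and $\kappa_0>0$ such that, for every
$z\ge z_0$ and every pair $(v,\nu)$ satisfying \eqref{De.3},
\begin{equation}\label{De.6}
\max_\pm\,\P\big(\pm(T+U)>V\big)\le e^{-\kappa_0\Delta}\,\ov\Phi(z)\,.
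\end{equation}
In particular, for all $S\in\cL_2[0,1]$ and $Q\in\cQ^*_n$,
\begin{equation}\label{De.7}
\max_\pm\,\P_{Q,S}\Big(\pm\big(\wh\theta_z(f)-(f,S)\big)>z\ve_n\|f\|\Big)
\le\ov\Phi(z)\,.
\end{equation}
\end{theorem}

\begin{remark}
The use of an influence function to control an exponential moment is due to
Catoni \cite{Ca}, and a truncated cubic $x-x^3/6$ appears in \cite{CaGi}.
Recovering the factor $1/z$ by exponential tilting is also classical
\cite{BaRa,Ta}. The difficulty in \eqref{De.6} is that no remainder is allowed.
We show that the exponential moment gains a factor $e^{-\kappa\Delta}$, and
that all other errors have relative size $O(\Delta/z)$. For this, two errors of
order $\sqrt\Delta$ have to be removed. Skewness is removed by the
Cornish--Fisher factor $1-1/V$ in \eqref{De.1}. Lattice effects, whose span is
unknown, are removed by $U$. The weights $\psi^2(x_i)$ in its definition are
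suggested by the zero bias transformation \cite{GoRe}.
\end{remark}

\section{Main results}\label{sec:Mr}

Put $\alpha_0=\ov\Phi(z_0)$. As in the white noise theory of Donoho \cite{Do},
the answer is expressed through the modulus of continuity
$$
\omega(\rho)=\sup\{L(S_1)-L(S_0):\ S_0,S_1\in\Theta\,,\ \|S_1-S_0\|\le\rho\}\,,
$$
which we assume finite. Set
\begin{equation}\label{Mr.1}
R^*_{n,\alpha}=\frac12\,\omega(2z_\alpha\ve_n)\,.
\end{equation}
By Proposition~\ref{Pr.A1} there are $l\in\bbr$ and $f\in\cL_2[0,1]$ with
\begin{equation}\label{Mr.2}
\sup_{S\in\Theta}|l+(f,S)-L(S)|+z_\alpha\ve_n\|f\|\le R^*_{n,\alpha}\,.
\end{equation}
We define $\wh L_*=l+\wh\theta_{z_\alpha}(f)$, and $\wh L_*=l$ if $f=0$.

\begin{theorem}\label{Th.Mr.1}
For every convex set $\Theta$, every linear functional $L$, every $n\ge1$ and
every $\alpha\le\alpha_0$,
\begin{equation}\label{Mr.3}
\cR_\alpha(\wh L_*,\cQ^*_n)=\cR_\alpha(\cQ^*_n)=\cR_\alpha(\{Q_0\})
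=R^*_{n,\alpha}\,.
\end{equation}
\end{theorem}

The phenomenon does not depend on observing in continuous time.

\begin{theorem}\label{Th.Mr.2}
There is an absolute constant $C$ with the following property. Let $\sigma>0$,
$\alpha\le\alpha_0$ and $\beta=\sqrt{\ln(n/\alpha)/n}\le1/C$. Then there is an
estimate $\wh\theta_n$ such that, for i.i.d.\ observations $X_1,\ldots,X_n$
from any law with mean $\theta$ and variance at most $\sigma^2$,
$$
\max_\pm\,\P\Big(\pm(\wh\theta_n-\theta)>
(1+C\beta)\,\frac{\sigma z_\alpha}{\sqrt n}\Big)\le\alpha\,.
$$
\end{theorem}

Let $\varrho_n(\delta)$ be the infimum of those $\varrho$ for which some
estimate satisfies $\P(|\wt\theta-\theta|>\varrho)\le\delta$ under all these
laws.

\begin{corollary}\label{Co.Mr}
For every fixed $\delta\le2\alpha_0$,
$$
\lim_{n\to\infty}\sqrt n\,\varrho_n(\delta)=\sigma z_{\delta/2}\,.
$$
\end{corollary}

The same method gives the exact robust risk for power losses of high order,
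although the noise need not have moments of that order.

\begin{theorem}\label{Th.Mr.3}
There is an absolute constant $p_0$ such that, for all real $p\ge p_0$, all
$n\ge1$ and all $f\in\cL_2[0,1]$,
$$
\inf_{\wt\theta}\ \sup_{S\in\cL_2[0,1]}\ \sup_{Q\in\cQ^*_n}\,
\E_{Q,S}|\wt\theta-(f,S)|^p=(\ve_n\|f\|)^p\,\E|w_1|^p\,.
$$
\end{theorem}

Finally, neither the restriction on the level nor the independence of the
increments can be dropped from Theorem~\ref{Th.Mr.1}. Let
$\cM^*_n\supset\cQ^*_n$ consist of the laws of all square integrable
martingales with $\xi_0=0$ and $\d\langle\xi\rangle_t\le\sigma^*\d t$. They
all satisfy \eqref{In.2}.

\begin{theorem}\label{Th.Mr.4}
Let $\Theta$ be the set of constant functions and let $L(S)$ be the value of
$S$, so that $R^*_{n,\alpha}=z_\alpha\ve_n$. Then, for every $n\ge1$,

{\rm(i)} $\cR_\alpha(\cQ^*_n)>R^*_{n,\alpha}$ if $\ov\Phi(1)<\alpha<1/2$;

{\rm(ii)} $\cR_\alpha(\cM^*_n)>R^*_{n,\alpha}$ for all $0<\alpha<1/2$.

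\noindent In both cases the ratio of the two sides does not depend on $n$.
\end{theorem}

\begin{remark}
We have not computed $\alpha_0$, and the value given by our proof is very
small. The best value is at most $\ov\Phi(1)\approx0.159$. Whether
\eqref{Mr.3} holds at $\alpha=0.025$ remains open. Like the estimate of
\cite{Ca} for known variance, ours uses the level and the variance bound.
\end{remark}

\section{Examples}\label{sec:Ex}

\noindent{\bf Linear estimates.}
Let $n=\sigma^*=1$, $z\ge1$, and let $\xi$ be a compensated Poisson process
with jumps of size $2z$ and intensity $1/(4z^2)$. If there is at least one
jump, then $\xi_1\ge2z-1/(2z)>z$. So the least squares estimate of a constant
signal overshoots by more than $z$ with probability $1-e^{-1/(4z^2)}$. For
$z\ge z_0$ the correction in \eqref{De.2} reduces this to at most $\ov\Phi(z)$.

\medskip\noindent{\bf Sobolev balls.}
Let $L(S)=S(t_0)$, and let $\Theta=W^k_r$ be the class considered in
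\cite{KoPe}, that is, the periodic $C^k$ functions with
$\sum_{j=0}^k\|S^{(j)}\|^2\le r$. Put $\rho=z_\alpha\ve_n$ and
$a_m=\sum_{j=0}^k(2\pi m)^{2j}$. By symmetry,
$R^*_{n,\alpha}=\sup\{S(t_0):S\in W^k_r,\ \|S\|\le\rho\}$. For large $n$ this
gives
$$
(R^*_{n,\alpha})^2=\inf_{\mu>0}\ (\rho^2+\mu r)
\sum_{m\in{\mathbb Z}}\frac1{1+\mu a_m}\,.
$$
Indeed, the upper bound is the Cauchy--Schwarz inequality. It is approached by
the partial sums of the Fourier series with coefficients proportional to
$e^{-2\pi imt_0}/(1+\mu a_m)$, where $\mu$ is chosen so that both constraints
are equalities. As $\mu\to0$, the sum is equivalent to
$\mu^{-1/(2k)}/(2k\sin(\pi/2k))$. Minimizing in $\mu$, we obtain for
$\alpha\le\alpha_0$ the pointwise counterpart of the robust Pinsker constant:
$$
\lim_{n\to\infty}n^{\frac{2k-1}{4k}}\,\cR_\alpha(\cQ^*_n)
=\frac{r^{1/(4k)}}{\sqrt{\sin(\pi/2k)}}
\left(\frac{\sigma^*z_\alpha^2}{2k-1}\right)^{\frac{2k-1}{4k}}.
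$$

\medskip\noindent{\bf Confidence bands.}
Let $f_j=m\Chi_{((j-1)/m,\,j/m]}$, $1\le j\le m$, so that the $(f_j,S)$ are
the local averages of $S$. With independent randomizations the estimates
$\wh\theta_z(f_j)$ are independent, since they use disjoint sets of times.
Fix \emph{any} $0<\delta<1$ and define $\alpha$ by $(1-2\alpha)^m=1-\delta$.
Once $m$ exceeds a number depending only on $\delta$, we have
$\alpha\le\alpha_0$, and \eqref{De.7} yields
$$
\P_{Q,S}\Big(\max_{j\le m}|\wh\theta_{z_\alpha}(f_j)-(f_j,S)|
\le z_\alpha\ve_n\sqrt m\Big)\ge1-\delta
$$
for all $n$, $S$ and $Q\in\cQ^*_n$. By \eqref{Lo.2} below, no band of smaller
constant width has this coverage for all $S$, even under $Q_0$. Thus in
simultaneous estimation the restriction on $\alpha$ holds automatically.

\section{Upper bound}\label{sec:Up}

In this section $C$ and the constants in $O(\cdot)$ are absolute, and $V$ is
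larger than a suitable absolute constant. If $\Delta=0$, then $T\sim\cN(0,V)$,
$U=0$, and \eqref{De.6} is an equality. We therefore assume $\Delta>0$.

\subsection{Change of measure}

Put
$$
Y=T-V\,,\qquad M=\E e^Y\,,\qquad
\gamma=\int\ov x^{\,3}\,\d\nu\,,\qquad g=\frac\gamma{6V}\,.
$$
By the Cauchy--Schwarz inequality,
\begin{equation}\label{Up.1}
|\gamma|\le\sqrt{V\Delta}\,,\qquad|g|\le1/6\,.
\end{equation}
Since $\psi$ is bounded, \eqref{De.4} gives, for all complex $s$,
\begin{equation}\label{Up.2}
\E e^{sT}=\exp\Big\{\frac{vs^2}2+\int\big(e^{s\psi(x)}-1-sx\big)\,\d\nu\Big\}\,.
\end{equation}
Take $s=1$ and apply Proposition~\ref{Pr.A2}. With its constant
$0<\kappa\le1/2$ we get
\begin{equation}\label{Up.3}
M\le\exp\{-V/2+g-\kappa\Delta\}\,.
\end{equation}

Let $\d\wt\P=M^{-1}e^Y\d\P$. Under $\wt\P$ the variable $G$ is $\cN(v,v)$, and
$N$ is an independent Poisson process with intensity $e^\psi\nu$. The
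conditional law of the marks, of $\eta$ and of $U$ given $(G,N)$ is unchanged.
By \eqref{Up.2}, $\wt\E e^{iuY}=e^{-D(u)+ib(u)}$ for real $u$, where
\begin{align*}
D(u)&=\frac{vu^2}2+\int(1-\cos u\psi)\,e^\psi\,\d\nu\,,\\
b(u)&=u(v-V)+\int(e^\psi\sin u\psi-ux)\,\d\nu\,.
\end{align*}
Uniformly in $x\in\bbr$ we have $\psi^4e^\psi=O(q)$ and
\begin{gather*}
\psi e^\psi=x+x^2+\Big(\frac13+\frac1{6V}\Big)\ov x^{\,3}+O(q)\,,\\
\psi^2e^\psi=x^2+\ov x^{\,3}+O(q)\,,\qquad
\psi^3e^\psi=\ov x^{\,3}+O(q)\,.
\end{gather*}
For $|x|\le1$ these are Taylor expansions, and for $|x|>1$ every term is
$O(x^2)$. In particular,
\begin{equation}\label{Up.4}
v+\int\psi^2e^\psi\,\d\nu=V+\gamma+O(\Delta)\,.
\end{equation}
Expanding the sine and the cosine with remainders of fourth order, we find
\begin{align}
D(u)&=\frac{(V+\gamma)u^2}2+O\big((u^2+u^4)\Delta\big)\,,\label{Up.5}\\
b(u)&=\gamma b_1(u)+O\big((|u|+u^4)\Delta\big)\,.\label{Up.6}
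\end{align}
Here and below
$$
b_1(u)=\Big(\frac13+\frac1{6V}\Big)u-\frac{u^3}6\,,\qquad
h_1(u)=\frac1{6V}-\frac{u^2}2\,.
$$
By \eqref{Up.1}, \eqref{Up.4} and \eqref{Up.5} we can fix an absolute constant
$\kappa_1>0$ such that, whenever $\Delta\le\kappa_1V$,
\begin{equation}\label{Up.7}
v+\int\psi^2e^\psi\,\d\nu\ge\frac{2V}3
\end{equation}
and
\begin{equation}\label{Up.8}
\Big|D(u)-\frac{Vu^2}2\Big|\le\frac{Vu^2}4
\quad\mbox{for}\quad|u|\le R:=\sqrt{\kappa_1V/\Delta}\,.
\end{equation}

\begin{proposition}\label{Pr.Up.1}
Let $\Delta\le\kappa_1V$, and let $\vartheta$ be a real function with
$|\vartheta(u)|\le|u|+V|u|^3$. Then, for $|u|\le R$,
$$
e^{g-D}\cos(b+\vartheta)\le
e^{-Vu^2/2}\Big(\cos\vartheta+\gamma\,(h_1\cos\vartheta-b_1\sin\vartheta)\Big)
+\varpi(u)\,,
$$
where $\varpi\ge0$ and $\int_\bbr\varpi(u)\,\d u\le C\Delta/V$.
\end{proposition}

\begin{proof}
We have $0\le1-\cos b\le b^2/2$, $|\sin b-b|\le b^2/2$ and
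$-\cos\vartheta\le|\vartheta|$. Hence
$$
\cos(b+\vartheta)\le\cos\vartheta-b\sin\vartheta+|\vartheta|\,b^2\,.
$$
Put $h=g-D+Vu^2/2$. Multiplying by $e^h$ gives
\begin{equation}\label{Up.9}
e^h\cos(b+\vartheta)\le(1+h)\cos\vartheta-b\sin\vartheta
+e^{|h|}\big(h^2+|hb\vartheta|+|\vartheta|\,b^2\big)\,.
\end{equation}
By \eqref{Up.8}, $|h|\le1+Vu^2/4$. Let $\tau=1+\sqrt V|u|$. Then
$|\vartheta|\le2\tau^3/\sqrt V$, and \eqref{Up.5}, \eqref{Up.6} imply
$$
|h-\gamma h_1|+|b-\gamma b_1|\le C\Delta\tau^4/\sqrt V\,.
$$
Since both $|\gamma|$ and $\Delta$ are at most $\sqrt{V\Delta}$, they also
imply
$$
|h|\le C\sqrt{\Delta/V}\,\tau^4\,,\qquad|b|\le C\sqrt\Delta\,\tau^4\,.
$$
Substitute these bounds in \eqref{Up.9} and multiply by $e^{-Vu^2/2}$. The
assertion follows with $\varpi(u)=C\Delta V^{-1/2}\tau^{11}e^{-Vu^2/4}$.
\end{proof}

\subsection{Smoothing}

For $|u|>R$ the function $D$ may return to zero. This is where $U$ is needed.
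Put
$$
A=\{W\ge V/4\}\,,\qquad F(u)=\wt\E\,e^{iuY+(1+iu)U}\,\Chi_A\,.
$$

\begin{proposition}\label{Pr.Up.2}
Let $\Delta\le\kappa_1V$. Then $\wt\P(A^c)\le C\Delta/V^2$ and, for all
$u\ne0$,
\begin{equation}\label{Up.10}
|F(u)-\wt\E e^{iuY}|\le C(1+u^2)\,e^{-D(u)/2}\,\frac\Delta V\,,\qquad
|F(u)|\le\frac C{u^2}\,.
\end{equation}
\end{proposition}

\begin{proof}
Under $\wt\P$ the marked and the unmarked points form independent Poisson
processes $N'$ and $N''$, each of intensity $e^\psi\nu/2$. By \eqref{Up.7},
$\wt\E W\ge V/3$. The variance of $W$ is
$\frac12\int\psi^4e^\psi\d\nu\le C\Delta$. Chebyshev's inequality proves the
first assertion. Moreover, by the definition of $\eta$, for every Borel
function $H\ge0$,
\begin{equation}\label{Up.11}
\wt\E\,H(\eta)\Chi_A\le\frac4V\Big(vH(0)+\int\psi^2H(\psi)\,e^\psi\,\d\nu\Big)\,.
\end{equation}

Let $Y''=G+\int\psi\,\d(N''-\nu/2)$. The variables $Y-Y''$ and $\Chi_A$ are
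functions of $N'$. The variable $Y''$ is independent of $(N',\eta,U)$, and
$|\wt\E e^{iuY''}|\le e^{-D(u)/2}$. Put $s=1+iu$ and
$$
\chi(\eta)=\wt\E\big(e^{sU}\,|\,N',\eta\big)
=\left(\frac{\sinh(s\eta/2)}{s\eta/2}\right)^2,\qquad\chi(0)=1\,.
$$
Then
\begin{align*}
|F(u)-\wt\E e^{iuY}|&\le
e^{-D(u)/2}\Big(\wt\P(A^c)+\wt\E\,|\chi(\eta)-1|\,\Chi_A\Big)\,,\\
|F(u)|&\le e^{-D(u)/2}\,\wt\E\,|\chi(\eta)|\,\Chi_A\,.
\end{align*}
Given $\eta$, the variable $U$ is centred and $|U|\le|\eta|\le1$. Hence
$|\chi(\eta)-1|\le C(1+u^2)\eta^2$, and \eqref{Up.11} gives the first
inequality in \eqref{Up.10}. For the second we use the identity
$$
\eta^2|\chi(\eta)|=\frac{2(\cosh\eta-1)+2(1-\cos u\eta)}{1+u^2}\,.
$$
Since $v\le2D(u)/u^2$ and $\int(\cosh\psi-1)e^\psi\d\nu\le CV$, the bound
\eqref{Up.11} yields
$$
|F(u)|\le C\,\frac{V+D(u)}{Vu^2}\,e^{-D(u)/2}\le\frac C{u^2}\,.
$$
This completes the proof.
\end{proof}

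\subsection{Proof of Theorem~\ref{Th.De}}

The reflection $x\mapsto-x$ preserves $\Delta$ and changes the law of $T+U$
into that of $-(T+U)$. So it suffices to treat the upper tail. By
\eqref{Up.3},
\begin{equation}\label{Up.12}
\P(T+U>V)\le e^{-V/2-\kappa\Delta}\,J\,,\qquad
J=e^g\,\wt\E\,e^{-Y}\Chi_{\{Y+U>0\}}\,.
\end{equation}
We claim that
\begin{equation}\label{Up.13}
J\le e^{V/2}\,\ov\Phi(z)+C\Delta/V\,.
\end{equation}
On $\{Y+U>0\}$ we have $e^{-Y}\le e$. Thus $J\le C$, which proves
\eqref{Up.13} when $\Delta>\kappa_1V$.

Let $\Delta\le\kappa_1V$. The function $F$ is the Fourier transform of the
finite measure $\mu(B)=\wt\E\,e^U\Chi_A\Chi_{\{Y+U\in B\}}$, and it is
integrable by \eqref{Up.10}. The inversion formula gives
$$
\wt\E\,e^{-Y}\Chi_{\{Y+U>0\}}\Chi_A=\int_0^\infty e^{-t}\mu(\d t)
=\frac1{2\pi}\int_\bbr\frac{F(u)}{1+iu}\,\d u\,.
$$
We apply Proposition~\ref{Pr.Up.2} three times. The event $A^c$ contributes at
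most $C\Delta/V^2$ to $J$. The range $|u|>R$ contributes at most
$CR^{-2}\le C\Delta/V$. In the range $|u|\le R$ we have $D(u)\ge Vu^2/4$, so
replacing $F(u)$ by $\wt\E e^{iuY}$ costs at most $C\Delta/V$. Taking real
parts, we arrive at
$$
J\le\frac1{2\pi}\int_{-R}^R
\frac{e^{g-D}\cos(b+\vartheta)}{\sqrt{1+u^2}}\,\d u+\frac{C\Delta}V\,,\qquad
\vartheta(u)=-\arctan u\,.
$$
Now use Proposition~\ref{Pr.Up.1} and the identity
$$
h_1(u)+ub_1(u)=\frac{1+u^2}6\Big(\frac1V-u^2\Big)\,,
$$
which is the reason for the choice of the coefficient in \eqref{De.1}. We get
$$
J\le\frac1{2\pi}\int_\bbr\frac{e^{-Vu^2/2}}{1+u^2}\,\d u
+\frac\gamma{12\pi}\int_{-R}^R\Big(\frac1V-u^2\Big)e^{-Vu^2/2}\,\d u
+\frac{C\Delta}V\,.
$$
The first term equals $e^{V/2}\ov\Phi(z)$. The second integral equals
$(2R/V)e^{-VR^2/2}$, and $|\gamma|R\le\sqrt{\kappa_1}\,V$. So the second term
is at most $C/(VR^2)\le C\Delta/V^2$. This proves \eqref{Up.13}.

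For $z\ge1$ one has $e^{V/2}\ov\Phi(z)\ge1/(6z)$. Therefore \eqref{Up.12} and
\eqref{Up.13} give
$$
\P(T+U>V)\le\ov\Phi(z)\,e^{-\kappa\Delta}\Big(1+\frac{C\Delta}z\Big)
\le\ov\Phi(z)\,e^{-\kappa\Delta/2}
$$
as soon as $z\ge2C/\kappa$. This is \eqref{De.6}. Since
$V/\lambda=z\ve_n\|f\|$, inequality \eqref{De.7} follows. \qed

\medskip
Together, \eqref{De.7} and \eqref{Mr.2} give
$\cR_\alpha(\wh L_*,\cQ^*_n)\le R^*_{n,\alpha}$, which is the upper bound in
Theorem~\ref{Th.Mr.1}.

\subsection{Proof of Theorem~\ref{Th.Mr.2}}

Let $n_0=\lceil\beta n\rceil\le2\beta n$. Let $\theta_0$ be the median of means
of the first $n_0$ observations, with $\lceil8\ln(n/\alpha)\rceil$ blocks. This
number is at most $n_0$ when $\beta$ is small. By the inequalities of
Chebyshev and Hoeffding (see \cite{LuMe}), with probability at least
$1-\alpha/n$,
\begin{equation}\label{Up.14}
(\theta_0-\theta)^2\le C_1\sigma^2\ln(n/\alpha)/n_0\le C_1\sigma^2\beta\,,
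\end{equation}
where $C_1$ is absolute. Let $K$ be an independent Poisson variable with mean
$m=(1-4\beta)n$. The bound $\P(K\ge m+t)\le e^{-t^2/(2(m+t))}$ with
$t=2\beta n$ gives $\P(K>n-n_0)\le\alpha/n$.

Define $z\ge z_0$ by $\ov\Phi(z)=\alpha(1-2/n)$, and put
$$
\lambda=\frac{z\sqrt m}{\sigma\sqrt{1+C_1\beta}}\,,\qquad
x_i=\frac\lambda m\,(X_{n_0+i}-\theta_0)\,,\quad1\le i\le K\,.
$$
Construct $U$ from these points with $v=0$, and set
$$
\wh\theta_n=\theta_0+\frac1\lambda\Big(\sum_{i\le K}\psi(x_i)+U\Big)
$$
if $K\le n-n_0$. Otherwise set $\wh\theta_n=\theta_0$.

For the analysis, extend the sample to an infinite sequence. Given $\theta_0$,
the $x_i$ form a Poisson process whose intensity satisfies
$\int x\,\d\nu=\lambda(\theta-\theta_0)$. On the event \eqref{Up.14} it also
satisfies $\int x^2\d\nu\le z^2$. If $K\le n-n_0$, then
$\lambda(\wh\theta_n-\theta)=T+U$. By Theorem~\ref{Th.De}, each of the events
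$\pm(\wh\theta_n-\theta)>z^2/\lambda$ has probability at most
$\ov\Phi(z)+2\alpha/n=\alpha$. Finally,
$\ov\Phi(z_\alpha+t)\le\alpha e^{-t}$ for $t\ge0$, so $z\le z_\alpha+C/n$.
Hence $z^2/\lambda\le(1+C\beta)\sigma z_\alpha/\sqrt n$. \qed

\subsection{Upper bound in Theorem~\ref{Th.Mr.3}}

Take $V=p+1$ and use the estimate \eqref{De.2} without the term $U/\lambda$.
We must show that $\E|T|^p$ does not exceed its value for $T\sim\cN(0,V)$. With
$c_p=\Gamma(p+1)/(2\pi)$, the Laplace inversion formula reads
$t_+^p=c_p\int_\bbr e^{(1+iu)t}(1+iu)^{-V}\d u$. Hence
$$
\E\,T_+^p=c_p\,e^VM\int_\bbr
\frac{e^{-D}\cos(b+\vartheta)}{(1+u^2)^{V/2}}\,\d u\,,\qquad
\vartheta(u)=V(u-\arctan u)\,.
$$
In the Gaussian case this equals $c_pe^{V/2}J_0$, where
$$
J_0=\int_\bbr\frac{e^{-Vu^2/2}\cos\vartheta}{(1+u^2)^{V/2}}\,\d u\,.
$$
By dominated convergence, $\sqrt VJ_0\to\sqrt\pi$ as $V\to\infty$. In general,
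\begin{equation}\label{Up.15}
\E\,T_+^p\le c_p\,e^{V/2-\kappa\Delta}\big(J_0+\gamma J_1+C\Delta/V\big)\,,
\end{equation}
where $J_1$ depends only on $V$ and $\Delta$. For $\Delta>\kappa_1V$ this
follows from \eqref{Up.3}, with $J_1=0$. For $\Delta\le\kappa_1V$ it follows
from \eqref{Up.3}, Proposition~\ref{Pr.Up.1} and the bound
$\int_{|u|>R}(1+u^2)^{-V/2}\d u\le CR^{-2}$. By reflection, $\E(-T)_+^p$
satisfies \eqref{Up.15} with $-\gamma$ in place of $\gamma$. Adding the two
bounds, we get for large $V$
$$
\E|T|^p\le2c_pe^{V/2}J_0\,e^{-\kappa\Delta}\Big(1+\frac{C\Delta}{\sqrt V}\Big)
\le2c_pe^{V/2}J_0\,,
$$
as required. \qed

\section{Lower bound}\label{sec:Lo}

Let $P_0,P_1$ be the laws of the observations for two signals
$S_0,S_1\in\Theta$ and two noise laws from $\cQ$. Put
$\pi^*=\frac12\int\min(\d P_0,\d P_1)$. The two error probabilities of any test
add up to at least $2\pi^*$. Applying this to the test
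$\{2\wt L>L(S_0)+L(S_1)\}$, we see that
\begin{equation}\label{Lo.1}
\pi^*>\alpha\quad\mbox{implies}\quad
\cR_\alpha(\cQ)\ge\frac{L(S_1)-L(S_0)}2\,.
\end{equation}

\subsection{White noise}

The bounds for $Q_0$ are classical. Here
$\pi^*=\ov\Phi(\|S_1-S_0\|/(2\ve_n))$, which exceeds $\alpha$ if
$\|S_1-S_0\|<2z_\alpha\ve_n$. Since $\Theta$ is convex, the modulus $\omega$ is
unchanged when the inequality in its definition is made strict. So
\eqref{Lo.1} gives $\cR_\alpha(\{Q_0\})\ge R^*_{n,\alpha}$. This completes the
proof of Theorem~\ref{Th.Mr.1}.

Next, let $X\sim\cN(\theta,\Sigma)$ in $\bbr^m$, and let $\ell\ge0$ have
symmetric convex sublevel sets. Then \cite[Proposition 8.6]{Va} every
randomized estimate satisfies
\begin{equation}\label{Lo.2}
\sup_{\theta\in\bbr^m}\E_\theta\,\ell(\wt\theta-\theta)\ge\E_0\,\ell(X)\,.
\end{equation}
For the mean of a normal sample and $\ell(x)=\Chi_{\{|x|>\varrho\}}$, this
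gives $\varrho_n(\delta)\ge\sigma z_{\delta/2}/\sqrt n$. With
Theorem~\ref{Th.Mr.2} for $\alpha=\delta/2$ we obtain Corollary~\ref{Co.Mr}.
For signals proportional to $f$, the noise $Q_0$ and $\ell(x)=|x|^p$, it gives
the lower bound in Theorem~\ref{Th.Mr.3}.

\subsection{Proof of Theorem~\ref{Th.Mr.4}}

Passing to the process $y_{nt}/\sqrt{n\sigma^*}$, $0\le t\le1$, we may assume
that $n=\sigma^*=1$. This also shows that the ratios do not depend on $n$. We
use the constant signals $\theta=\pm c$. By \eqref{Lo.1} it suffices to find
$c>z_\alpha$ and two admissible noises with $\pi^*>\alpha$.

\medskip
(i) Let $0<h<1/c$ and $y_t=h(N^+_t-N^-_t)$, where $N^\pm$ are independent
Poisson processes with intensities $\lambda_\pm=(1\pm\theta h)/(2h^2)$. The
noise $y_t-\theta t$ is a centred L\'evy process with variance $t$. The
likelihood ratio of $\theta=c$ to $\theta=-c$ is $((1+ch)/(1-ch))^{y_1/h}$.
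Hence $\pi^*=\pi(1)$, where, under $\theta=-c$,
$$
\pi(t)=\P(y_t>0)+\tfrac12\,\P(y_t=0)\,.
$$
Let $p_j(t)=\P(y_t=jh)$. Since $\lambda_+p_{-1}=\lambda_-p_1$, the forward
equation gives
$$
\pi'(t)=\frac{\lambda_+(p_{-1}+p_0)-\lambda_-(p_0+p_1)}2=-\frac c{2h}\,p_0(t)\,.
$$
Also $\pi(\infty)=0$ and
$p_0(t)=e^{-t/h^2}{\cal I}_0\big(t\sqrt{1-c^2h^2}/h^2\big)$, where ${\cal I}_0$
is the modified Bessel function. As $x\to\infty$,
$$
{\cal I}_0(x)=\frac{e^x}{\sqrt{2\pi x}}\Big(1+\frac1{8x}+O(x^{-2})\Big)\,.
$$
We integrate over $t\ge1$ and substitute $s=c\sqrt t$. For fixed $c$ and
$h\to0$ this gives
\begin{align*}
\pi^*&=\int_c^\infty\varphi(s)
\Big(1+\frac{c^2h^2}8\Big(2-s^2+\frac1{s^2}\Big)\Big)\,\d s+O(h^4)\\
&=\ov\Phi(c)+\frac{h^2}8\,c\,(1-c^2)\,\varphi(c)+O(h^4)\,.
\end{align*}
If $z_\alpha<1$, we can fix $h$ so that $\pi^*>\alpha$ at $c=z_\alpha$. By
continuity in $c$, this remains true for some $c>z_\alpha$.

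\medskip
(ii) By (i) we may assume $z_\alpha\ge1$. Let $c\ge1$, $s=1/(4c^2)$ and
$t_*=1-s$. Up to time $t_*$ let $y_t=\theta t+w_t$. If $c|y_{t_*}|>1/10$, let
the process continue in the same way. Otherwise let it move after $t_*$ only by
jumps of size $1/\theta$, which occur at rate $c^2$. For each of the values
$\theta=\pm c$ the noise $\xi_t=y_t-\theta t$ is a martingale with
$\langle\xi\rangle_t=t$.

On $[0,t_*]$ the two laws have the densities $e^{\pm cx-c^2t_*/2}$ with
respect to the Wiener measure, where $x=y_{t_*}$. Hence
$2\pi^*=e^{-c^2t_*/2}\,\E H(w_{t_*})$, where $H$ depends on the continuation.
For the Brownian continuation it equals
$$
H_0(x)=e^{-c^2s/2}\,\E e^{-c|x+w_s|}\le H_0(0)=2\ov\Phi(1/2)<0.62\,.
$$
For the other continuation the two laws overlap on the path without jumps, so
that for $c|x|\le1/10$
$$
H(x)=e^{-c^2s-c|x|}\ge e^{-0.35}>0.70\,.
$$
Using $H_0$ everywhere would give the white noise value $2\ov\Phi(c)$.
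Therefore
$$
2\pi^*-2\ov\Phi(c)\ge0.08\,e^{-c^2/2+1/8}\,\frac{0.2}c\,\varphi(0.1)
\ge0.016\,\frac{\varphi(c)}c\ge0.016\,\ov\Phi(c)\,.
$$
Thus $\pi^*\ge1.008\,\ov\Phi(c)$ for all $c\ge1$, and $\pi^*>\alpha$ for some
$c>z_\alpha$. \qed

\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\section{Appendix}\label{sec:A}

\subsection{Choice of the weight function}

The following fact is essentially contained in \cite{Do}. We give a proof which
needs no regularity conditions. For $\rho=2z_\alpha\ve_n$ it is \eqref{Mr.2}.

\begin{proposition}\label{Pr.A1}
If $\rho>0$ and $\omega(\rho)<\infty$, there are $l\in\bbr$ and
$f\in\cL_2[0,1]$ such that
$2\sup_{S\in\Theta}|l+(f,S)-L(S)|+\rho\|f\|\le\omega(\rho)$.
\end{proposition}

\begin{proof}
In $\cL_2[0,1]\times\bbr$ consider the convex set
$$
B=\{(S_1-S_0+e,\,t):\ S_0,S_1\in\Theta\,,\ \|e\|\le\rho\,,\
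t\le L(S_1)-L(S_0)\}\,.
$$
It contains $\{\|e\|\le\rho\}\times(-\infty,0]$, and $(0,\omega(\rho))$ is not
an interior point of it. By the separation theorem there is a pair
$(f,a)\ne0$ such that $at-(f,e)\le a\,\omega(\rho)$ for all $(e,t)\in B$.
Letting $t\to-\infty$ shows that $a\ge0$, and $a=0$ would force $f=0$. So we
may take $a=1$. Then, for all $S_0,S_1\in\Theta$,
$$
L(S_1)-L(S_0)-(f,S_1-S_0)\le\omega(\rho)-\rho\|f\|\,.
$$
It remains to take for $l$ the midpoint of the range of $L(S)-(f,S)$ on
$\Theta$.
\end{proof}

\subsection{A property of the function \eqref{De.1}}

\begin{proposition}\label{Pr.A2}
There is an absolute constant $0<\kappa\le1/2$ such that, for all sufficiently
large $V$ and all $x\in\bbr$,
$$
e^{\psi(x)}\le1+x+\frac{x^2}2+\frac{\ov x^{\,3}}{6V}-\kappa\,q(x)\,.
$$
\end{proposition}

\begin{proof}
Let $P(x)=1+x+x^2/2\ge1/2$ and $\psi_0(x)=\ov x-\ov x^{\,3}/6$. For $|x|\le1$,
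$$
\ln P(x)-\psi_0(x)=\int_0^x\frac{t^3(2+t)}{4P(t)}\,\d t\ge\frac{x^4}{16}\,,
$$
because $2+t\ge P(t)$ on $[-1,1]$. Hence $P-e^{\psi_0}\ge x^4/64$ there. For
$|x|\ge1$ we have $P(x)\ge P(\ov x)>e^{\psi_0(x)}$, and
$(P-e^{\psi_0})/x^2\to1/2$ as $|x|\to\infty$. Thus
$P-e^{\psi_0}\ge2\kappa q$ on $\bbr$ for some $0<\kappa\le1/2$. Since
$\psi=\psi_0+\ov x^{\,3}/(6V)$,
$$
e^\psi=e^{\psi_0}+\frac{\ov x^{\,3}}{6V}+O\Big(\frac qV\Big)\,,
$$
and the assertion follows for large $V$.
\end{proof}

\end{document}
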